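# Breaking Ties in Optimal (0,1)-Matrix Completion: Flattest Means and Uniform Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The valley-filling algorithm of Mo, Chen, You, and Qiu builds a $(0,1)$-matrix row by row and returns a load profile that is least under majorization. There may be exponentially many such profiles, and random tie-breaking selects one. We ask how well this selection can be controlled without knowing the future rows, and show that two natural targets can be met exactly. A linear-time "quota" rule keeps the load optimal while its mean equals the optimum of the continuous relaxation. A "path-growing" rule keeps the load uniformly distributed over all optimal profiles. Breaking ties uniformly meets neither target, and its smallest output probability on $n$ columns is $n^{-\Theta(n)}$ in the worst case. We also characterize the patterns of prescribed zeros for which the first target remains achievable.

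## I. Introduction

Gale [2] and Ryser [3] determined when a $(0,1)$-matrix with given line sums exists. Mo, Chen, You, and Qiu [1] studied an optimization version. Given a base load $b\in\mathbb N^n$ and row sums $r_1,\dots,r_m\in\{0,\dots,n\}$, the problem is

$$
\underset{A\in\{0,1\}^{m\times n}}{\text{minimize}_\prec}\quad b+\sum_{i=1}^m a_i\qquad\text{subject to}\quad \|a_i\|_1=r_i\ \text{ for all } i, \tag{1}
$$

where $a_i$ is the $i$th row of $A$ and $\prec$ is majorization. They solve it by *valley filling*: row $i$ is placed on the $r_i$ currently least loaded columns, with ties broken uniformly at random. Every optimal load appears with positive probability, and the order of the rows does not affect optimality.

These results leave the *distribution* of the output undetermined. Take $b=(1,0,0)$, with the optimal loads below being the three arrangements of $(2,1,1)$. For $r=(2,1)$ they are equally likely. For $r=(1,2)$ the first column receives the peak with probability $1/2$. In larger instances, reversing the rows can change the probability that a column carries the peak from nearly zero to nearly one.

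We ask whether better tie-breaking can remove this bias while still fixing each row before the next row sum is known. Two targets suggest themselves. One is that the expected load be as flat as any fractional matrix could make it. The other is that all optimal loads be equally likely. Both are easy to meet when all rows are known in advance. The difficulty is that one random construction must meet the target after every row, for every possible continuation. For closely related rounding problems this is impossible [11], [12].

To our knowledge, the question has not been studied. Our contributions are as follows.

▷ In Section IV, we describe the optimal loads explicitly as lattice paths and determine how this set changes when a row is added.

▷ In Section V, we meet the first target in time $O(mn)$, with negatively dependent rounding errors. We meet the second in time $O(mn^2)$, and also realize every product-weighted version of the uniform law.

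▷ In Section VI, we sharpen the "positive probability" of [1] to at least $n^{-3n}$, whatever the number of rows. This is tight up to the constant in the exponent. We also show that neither memoryless rules nor random priority orders can meet either target.

▷ In the same section, we allow prescribed zeros and show that the first target is achievable exactly for nested patterns.

Section II covers earlier work, Section III states the two problems, and Section VII concludes. The proofs are in the Appendix.

*Notation.* Let $\underline n=\{1,\dots,n\}$, $(p,q]=\{p+1,\dots,q\}$, and $t_+=\max\{t,0\}$. For a vector $x$, let $x_G$ be its restriction to a set $G$, let $x(G)=\sum_{j\in G}x_j$, and let $S_k(x)=x_1+\dots+x_k$. Its nonincreasing rearrangement is $x^\downarrow$. The indicator vector of $G$ is $\mathbf 1_G$, and $\mathbf 1$ is the all-one vector. An integer vector is *level* if its entries differ by at most one. Running times count arithmetic operations and tosses of coins with computed biases.

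## II. Related Works and Preliminaries

### A. Majorization and (0,1)-Matrix Completion

For $x,y\in\mathbb R^n$ with equal sums, write $x\prec y$ if $S_k(x^\downarrow)\le S_k(y^\downarrow)$ for all $k$. Write $x\sim y$ if $x^\downarrow=y^\downarrow$. By [4], $x\prec y$ is equivalent to

$$
\Phi_s(x)\le \Phi_s(y)\ \text{ for all } s\in\mathbb R,\qquad\text{where }\ \Phi_s(x)=\sum_j(s-x_j)_+ . \tag{2}
$$

For integer vectors, integer values of $s$ suffice. The Gale–Ryser theorem says that an integer vector $x$ is the column sum vector of a $(0,1)$-matrix with row sums $r$ if and only if $x\prec r^*$, where $r_j^*=\#\{i:r_i\ge j\}$ for $j\in\underline n$.

Let $\mathcal O=\mathcal O(b,r)$ be the set of optimal objective values of (1), which we call *optimal loads*.

**Fact 1** ([1, Theorems 1, 3, and 4]). *Every element of $\mathcal O$ is majorized by every attainable load. The possible outputs of valley filling, over all ways of breaking ties, are exactly the elements of $\mathcal O$.*

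Their common nonincreasing rearrangement is denoted by $b\oplus r$.

Least majorized elements exist more generally on base polyhedra and on their integer points [5], [6]. Frank and Murota showed that the integer optima form a translate of the bases of a matroid [7], and that their convex hull contains the continuous optimum [8]. Our Theorem 1 makes this matroid explicit for Problem (1). It is a direct sum of generalized Catalan matroids [14].

### B. Lotteries and Online Rounding

Lotteries that are optimal both before and after the draw are known in offline fair division [9]. Cumulative rounding [10] rounds a sequence of fractional rows when the whole sequence is given.

The online situation is more restrictive. An arbitrary stream of fractional rows can be rounded, with every cumulative column sum rounded up or down, only when $n\le3$ [11]. Fractional matchings cannot in general be rounded online without loss, although specially designed ones can [12]. Fractional water filling with arbitrary patterns is analyzed under majorization in [13]. Our Theorem 2 rounds the optimal fractional rows of (1) online and without loss, for every $n$.

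Keeping a growing object uniformly distributed is the theme of reservoir sampling [15] and of Luczak and Winkler's work on trees [16]. Our subroutine for adding ones to a lattice path uses Efron's log-concavity argument [17]. Such couplings also arise from the theory of balanced matroids [18], [19]. The new point is that a valley-filling step reduces to two independent couplings of this kind.

### C. Negative Dependence

Let $\mathbb H$ be the open upper half-plane. A polynomial is *stable* if it does not vanish when all its variables lie in $\mathbb H$. A random $(0,1)$-vector $X$ is *strongly Rayleigh* if its generating polynomial $\mathbb E\prod_j z_j^{X_j}$ is stable. Such vectors are negatively associated [20], so they obey the Chernoff–Hoeffding bounds [21].

**Fact 2** (pivotal sampling [22], [23]). *Let $p\in[0,1]^N$ have an integer sum. In time $O(N)$ one can draw a strongly Rayleigh vector $X\in\{0,1\}^N$ with $\mathbb EX=p$ and $\|X\|_1=\|p\|_1$.*

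## III. Problem Formulation and Applications

### A. From Optimal Loads to Their Distributions

We label the columns so that $b=b^\downarrow$, unless stated otherwise. An *online rule* is a randomized algorithm that knows $b$ and fixes $a_i$ after seeing only $r_1,\dots,r_i$. It does not know $m$, so any guarantee on its final load $v$ holds after every row.

If an online rule always produces an optimal load, then it is valley filling with some way of breaking ties. Indeed, suppose that a row uses column $p$ and skips a strictly less loaded column $q$. Afterwards $v_p\ge v_q+2$, and moving that one from $p$ to $q$ gives a strictly flatter load.

The continuous relaxation of (1) allows $A\in[0,1]^{m\times n}$. It is solved by *water filling*. Start with $y=b$. For row $i$, choose $\lambda$ so that the numbers

$$
\alpha_j=\min\{1,(\lambda-y_j)_+\} \tag{3}
$$

sum to $r_i$, and replace $y$ by $y+\alpha$.

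**Proposition 1.** *The final vector $y$ is majorized by every load attainable in the relaxation.*

This is in the spirit of known decompositions of proximal maps [24], and we include a short proof. The mean of any random attainable load is attainable in the relaxation. Hence no lottery, even an offline one, has a flatter mean than $y$.

**Problem 1 (flattest mean).** Find an online rule such that, for all $b$ and $r$, we have $v\in\mathcal O$ always and $\mathbb Ev=y$.

**Problem 2 (uniform law).** Find an online rule such that, for all $b$ and $r$, the load $v$ is uniformly distributed on $\mathcal O$.

Complementing the rows turns the peak-shaving problem of [1] into (1), up to a constant shift. When that problem is feasible, its nonnegativity constraint holds automatically at a least element. Our solutions therefore apply to it as well.

### B. Illustrative Applications

*1) Electric vehicle charging.* Columns are time slots, and vehicle $i$ books $r_i$ of them on arrival. Over many independent stations, random rounding errors average out, whereas a bias accumulates. Problem 1 asks for optimal schedules with no such bias.

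*2) Data storage.* Columns are servers, and file $i$ needs $r_i$ replicas on distinct servers. The set $\mathcal O$ does not depend on the order of the files. Under a solution of Problem 2, the final load profile therefore reveals nothing about that order.

## IV. Structure of Optimal Objective Values

### A. Optimal Loads as Lattice Paths

Row $i$ has at least $(r_i-n+k)_+$ ones in the first $k$ columns. Every attainable load $v$ therefore satisfies $S_k(v)\ge H_k$, where

$$
H_k=S_k(b)+\sum_{i=1}^m(r_i-n+k)_+,\qquad 0\le k\le n .
$$

Put $\nu=b\oplus r$, and call $k$ *tight* if $S_k(\nu)=H_k$. Both $0$ and $n$ are tight. If $p<q$ are consecutive tight indices, we call $(p,q]$ a *block*.

**Theorem 1.** *The vector $\nu$ is level on each block, and*

$$
\mathcal O=\{v\mid v\sim\nu\ \text{ and }\ S_k(v)\ge H_k\text{ for all }k\}.
$$

*This set contains $\nu$, and each of its elements rearranges $\nu$ within the blocks.*

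Thus $\mathcal O$ is a product over the blocks. Each factor is a set of two-letter words with lower bounds on their partial sums, that is, of lattice paths above a boundary.

**Example 1.** Let $n=2k$, $b=(k-1,k-1,\dots,1,1,0,0)$, and $r=(1,3,\dots,2k-1)$. Then $H_j=(k-1)j+\lfloor j/2\rfloor$. The optimal loads are the vectors $(k-1)\mathbf 1+x$, where $x\in\{0,1\}^{2k}$ has $k$ ones and $S_j(x)\ge\lfloor j/2\rfloor$ for all $j$. Their number is the Catalan number $C_{k+1}$.

Both alternating words occur, so $y=(k-\frac12)\mathbf 1$. A lottery with mean $y$ must have $S_{2j}(x)=j$ for all $j$, and hence uses at most $2^k$ optimal loads. So Problems 1 and 2 require different rules.

### B. Adding One Row

Suppose that a new row of sum $\rho\ge1$ arrives. Put $c=n-\rho$ and $\theta=\nu_{c+1}$, so that any tie occurs at load $\theta$.

The blocks on which $\nu$ takes the value $\theta$ form an interval $(p_0,p_1]$. Only the first of them can contain $\theta+1$. Let $I$ be that block if it does, and let $I$ be empty otherwise. Write $I=(p_0,p]$ and $J=(p,p_1]$. Then $p_0,p,p_1$ are tight, and $\nu$ takes values in $\{\theta,\theta+1\}$ on $I$ and in $\{\theta-1,\theta\}$ on $J$.

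For integers $e,d\ge0$, define

$$
\begin{aligned}
\mathcal L_e=\{x\in\{\theta,\theta+1\}^I\mid\ & x(I)=H_p-H_{p_0}+e,\\ & x((p_0,k])\ge H_k-H_{p_0}\text{ for }p_0\le k\le p\},\\
\mathcal R_d=\{x\in\{\theta-1,\theta\}^J\mid\ & x(J)=H_{p_1}-H_p-d,\\ & x((k,p_1])\le H_{p_1}-H_k\text{ for }p\le k\le p_1\}.
\end{aligned}
$$

Let $\mathcal O^-$ and $\mathcal O^+$ be the sets of restrictions of the optimal loads to $(0,p_0]$ and $(p_1,n]$. By Theorem 1,

$$
\mathcal O=\mathcal O^-\times\mathcal L_0\times\mathcal R_0\times\mathcal O^+ . \tag{4}
$$

**Proposition 2.** *After the new row, the set of optimal loads is the disjoint union*

$$
\mathcal O'=\bigcup_{\substack{e,d\ge0\\ e-d=p-c}}\mathcal O^-\times\mathcal L_e\times(\mathcal R_d+\mathbf 1)\times(\mathcal O^++\mathbf 1). \tag{5}
$$

In other words, the two paths keep their old boundaries and interact only through their totals.

## V. "Quota" and "Path-Growing" Solutions

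The first rule maintains a partition of the columns into groups. It divides each row among the groups as water filling would, and applies ordinary valley filling inside each group.

> **Algorithm 1: The quota rule for Problem 1**
>
> Start with $v=y=b$ and with singleton groups. For each row $i$:
>
> 1. Compute $\alpha$ from (3).
> 2. Apply Fact 2, with fresh randomness, to the fractional parts of the numbers $\alpha(G)$, where $G$ ranges over the groups. This gives quotas $s_G\in\{\lfloor\alpha(G)\rfloor,\lceil\alpha(G)\rceil\}$ with $\mathbb Es_G=\alpha(G)$ and $\sum_Gs_G=r_i$.
> 3. In each group $G$, put ones of $a_i$ on the $s_G$ least loaded columns, breaking ties uniformly and independently.
> 4. Merge all groups on which $0<\alpha_j<1$. Add $a_i$ to $v$ and $\alpha$ to $y$.

**Theorem 2.** *Algorithm 1 solves Problem 1 in time $O(mn)$. Moreover, $v_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ for all $j$, and $v-\lfloor y\rfloor$ is strongly Rayleigh.*

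Since $\mathbb Ev=y$ after every row, $\mathbb EA$ is exactly the water-filling matrix. Also, every nonempty set $T$ of columns satisfies $\mathbb P(|v(T)-y(T)|\ge t)\le2\exp(-2t^2/|T|)$ for $t\ge0$, regardless of $m$.

We solve Problem 2 in a weighted form. Fix $w_1,\dots,w_n>0$, give a vector $x$ the weight $\prod_jw_j^{x_j}$, and let $w(\mathcal X)$ be the total weight of a set $\mathcal X$. The *Gibbs law* on $\mathcal X$ is proportional to weight. It is uniform when $w=\mathbf 1$.

We need a subroutine on binary words of length $N$, with positive weights $\omega_j$ and integer bounds $\ell_j$. Let $\mathcal W_j(s)$ consist of the words $x\in\{0,1\}^j$ with $s$ ones and $S_k(x)\ge\ell_k$ for $1\le k\le j$. Its total weight satisfies

$$
Z_j(s)=\begin{cases}Z_{j-1}(s)+\omega_jZ_{j-1}(s-1),&s\ge\ell_j,\\0,&s<\ell_j,\end{cases} \tag{6}
$$

where $Z_0(0)=1$ and $Z_0(s)=0$ otherwise. When $Z_j(s)>0$, put $\pi_j(s)=\omega_jZ_{j-1}(s-1)/Z_j(s)$.

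> **Grow.** The input is a word $x\in\mathcal W_N(s)$ and a target $s'\ge s$ with $Z_N(s')>0$. For $j=N,\dots,1$:
>
> 1. If $x_j=1$, set $x_j'=1$. Otherwise set $x'_j=1$ with probability $\dfrac{\pi_j(s')-\pi_j(s)}{1-\pi_j(s)}$, and $x'_j=0$ with the remaining probability.
> 2. Subtract $x_j$ from $s$ and $x_j'$ from $s'$.
>
> Return $x'$.

We encode an element of $\mathcal L_e$ by the letters $x_j-\theta$, read from left to right with weights $w_j$. We encode an element of $\mathcal R_d$ by the letters $\theta-x_j$, read from right to left with weights $1/w_j$. Both families then have the form $\mathcal W_N(s)$ with fixed bounds, and the encodings preserve Gibbs laws. Increasing $e$ or $d$ increases $s$ by the same amount.

> **Algorithm 2: The path-growing rule for Problem 2**
>
> Start with $v=\nu=b$ and $H_k=S_k(b)$. For each row with sum $\rho\ge1$:
>
> 1. Compute $c,\theta,I,J$ as in Section IV-B, and the tables (6) for $I$ and $J$.
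> 2. Independently of $v$, draw $e,d\ge0$ with $e-d=p-c$, with probability proportional to $w(\mathcal L_e)w(\mathcal R_d)$.
> 3. By independent calls of Grow, turn $v_I\in\mathcal L_0$ into $x^L\in\mathcal L_e$, and $v_J\in\mathcal R_0$ into $x^R\in\mathcal R_d$.
> 4. Put $v'=(v_{(0,p_0]},\,x^L,\,x^R+\mathbf 1,\,v_{(p_1,n]}+\mathbf 1)$ and output the row $v'-v$.
> 5. Set $v=v'$ and $\nu=v^\downarrow$. Add $(k-c)_+$ to each $H_k$.

**Theorem 3.** *For all positive weights, Algorithm 2 outputs feasible rows, and its load has the Gibbs law on $\mathcal O$ after every row. It runs in time $O(mn^2)$. For $w=\mathbf 1$ it solves Problem 2, and its table entries are integers of at most $n+1$ bits.*

In particular, the entire output distribution is independent of the row order. The corresponding statement in [1] concerns only the sorted output.

**Example 2.** For $b=(1,1,0,0)$ and $r=(1,3)$, there are five optimal loads. The three rules behave as follows.

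| Rule | $\mathbb P(v=(2,2,1,1))$ | Each other optimal load | $\mathbb Ev$ |
|---|---|---|---|
| Uniform tie-breaking | $1/3$ | $1/6$ | $(5,5,4,4)/3$ |
| Quota | $0$ | $1/4$ | $(3,3,3,3)/2$ |
| Path-growing | $1/5$ | $1/5$ | $(8,8,7,7)/5$ |

## VI. Comparative Analysis and Generalization

### A. Uniform Tie-Breaking

Multiplying the probabilities of individual tie-breaks gives a lower bound on the probability of an output, but that bound decays with $m$. The true worst case does not.

**Theorem 4.** *Consider valley filling with uniform tie-breaking.*

1. *For all $b$ and $r$, every optimal load has probability at least $n^{-3n}$.*
2. *Let $n=l+k$ with $l,k\ge1$. There is an instance in which some optimal load has probability $(l+1)^{-k}$ and*
$$y_n-\mathbb Ev_n=\frac l{l+1}-\frac ln .$$
*With its rows reversed, the same instance gives the uniform law on $\mathcal O$, with mean $y$.*

Take $l=\lceil n/\ln n\rceil$. The probability in part 2 is then $n^{-(1-o(1))n}$, whereas Algorithm 2 with $w=\mathbf 1$ gives each optimal load probability at least $2^{-n}$. The bias tends to one. Since $v_n$ takes two consecutive values, the total variation distance between the laws for the two row orders also tends to one.

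### B. Memoryless and Priority Rules

Both of our algorithms store information beyond the current load. One might hope to use a simpler kind of rule. Call a rule *memoryless* if the law of the next row depends only on the current load and the row sum, with base vectors allowed in any order. A *priority rule* draws one random order of the columns, from a law that may depend on $b$, and always gives ties to the earlier columns.

**Proposition 3.** *No memoryless rule solves Problem 1 or Problem 2 for $n=3$. No priority rule solves either problem for $n=4$.*

### C. Prescribed Zeros

Suppose now that row $i$ must be supported in a window $W_i\subseteq\underline n$. The windows are known in advance, the sums $0\le r_i\le|W_i|$ arrive online, and $b$ need not be sorted. Call the pattern *nested* if

$$
W_i\subseteq W_k\quad\text{or}\quad W_i\cap W_k=\emptyset\qquad\text{for all } i<k .
$$

An example is the staircase formed by vehicles that share a start time and are listed by increasing deadline.

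**Theorem 5.** *For a pattern of windows, the following are equivalent.*

1. *The pattern is nested.*
2. *Some online rule has, for all $b$ and $r$, a final load whose mean is majorized by every load attainable in the relaxation.*

*For nested patterns, Algorithm 1 with $\alpha_j=0$ outside $W_i$ has all the properties in Theorem 2.*

There is no similar extension to upper bounds on the column sums. Take $b=(2,0)$, bounds $(2,1)$, and $r_1=1$. If no row follows, optimality puts the first row in column 2. If $r_2=2$ follows, feasibility puts it in column 1. In particular, the row-by-row extension sketched in [1, Section VI-C] does not hold as stated.

## VII. Conclusions

The freedom that ties leave in valley filling is enough to control the output distribution exactly, without knowledge of future rows. One rule attains the continuous optimum in the mean, and another samples the integer optima uniformly. Uniform tie-breaking can be far from both.

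Three questions remain open. We do not know whether a solution of Problem 1 can have its whole law, and not only its mean, independent of the row order. We do not know whether Problem 2 can be solved in time $O(mn)$. Finally, Theorem 4 places the best constant in the exponent between 1 and 3 but does not determine it.

## Appendix

### A. Useful Definitions and Lemmas

A *fill* raises a uniformly chosen smallest entry of a level vector by one. A *shave* lowers a uniformly chosen largest entry by one.

Let $X\in\mathbb N^G$ be a random level vector with a nonrandom total. Put $g=|G|$, and let $l$ be the number of smallest entries of $X$, which is also nonrandom. For $0\le s\le g$, let $X^s$ be the result of one valley-filling row of sum $s$ with uniform tie-breaking. Put $f_s(z)=\mathbb E\prod_jz_j^{X^s_j}$.

**Lemma 1.**

1. *The vector $X^s$ is level. For $s\le l$, it has the law of $X$ after $s$ fills. For $s\ge l$, it has the law of $X+\mathbf 1$ after $g-s$ shaves.*
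2. *If the entries of $X$ have equal means, so do those of $X^s$.*
3. *If $f_0$ is stable, then every $f_s$ is stable, and $f_{s+1}/f_s$ maps $\mathbb H^G$ into $\mathbb H$ for $0\le s<g$.*

*Proof.* For $s\le l$, the row raises a uniform $s$-subset of the smallest entries. For $s\ge l$, it raises everything except a uniform $(g-s)$-subset of the largest entries. This proves part 1.

It now suffices to study one fill or shave. After a constant shift, the vector $Y$ to which it is applied has entries in $\{0,1\}$, with $u$ zeros and $h$ ones. The conditional mean of entry $j$ becomes $Y_j+(1-Y_j)/u$ after a fill and $Y_j-Y_j/h$ after a shave. These affine functions do not depend on $j$, which proves part 2.

For part 3, suppose that the generating polynomial $f$ of $Y$ is stable. Write $f=P_j+z_jQ_j$, where $P_j$ and $Q_j$ do not involve $z_j$. After a fill or a shave, respectively, the generating polynomial is

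$$
f^+=\frac1u\sum_jz_jP_j,\qquad f^-=\frac1h\sum_jQ_j .
$$

Fix $z\in\mathbb H^G$. The function $\zeta\mapsto P_j+\zeta Q_j$ has no zero in $\mathbb H$. Hence $\operatorname{Im}(Q_j/P_j)\le0$ if $P_j\ne0$, and $\operatorname{Im}(P_j/Q_j)\ge0$ if $Q_j\ne0$. It follows that

$$
\frac{uf^+}{f}=\sum_{j:P_j\ne0}\frac1{1/z_j+Q_j/P_j}\in\mathbb H,\qquad
\frac{hf^-}{f}=\sum_{j:Q_j\ne0}\frac1{z_j+P_j/Q_j}\in-\mathbb H .
$$

The sums are nonempty because $\sum_jP_j=uf\neq0$ for a fill, and $\sum_jz_jQ_j=hf\neq0$ for a shave. Thus $f^+$ and $f^-$ are stable, and both $f^+/f$ and $f/f^-$ take values in $\mathbb H$. Apply this upward from $f_0$ to $f_l$, and downward from $f_g=f_0\prod_jz_j$ to $f_l$. ∎

**Lemma 2.** *Grow is well defined and returns $x'\ge x$. If $x$ has the Gibbs law on $\mathcal W_N(s)$, then $x'$ has the Gibbs law on $\mathcal W_N(s')$.*

*Proof.* Convolution with $(1,\omega_j)$ and restriction to a half-line both preserve log-concave sequences without internal zeros. By (6), every $Z_j$ is such a sequence. For $s\le s'$ we therefore have

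$$
Z_{j-1}(s-1)Z_{j-1}(s')\le Z_{j-1}(s)Z_{j-1}(s'-1).
$$

This says that $\pi_j(s)\le\pi_j(s')$ whenever both are defined.

At position $j$, the procedure maintains $s\le s'$, $Z_j(s)>0$, and $Z_j(s')>0$. Indeed, the gap $s'-s$ drops by at most one at each position, and it stays zero once it is zero. The word $x$ witnesses $Z_j(s)>0$. Finally, $x'_j=1$ occurs only if $\pi_j(s')>0$, and $x_j'=0$ occurs only if $\pi_j(s')<1$. So the procedure is well defined, and clearly $x'\ge x$.

Now condition on the letters of both words at positions greater than $j$. The remaining prefix of $x$ has the Gibbs law on $\mathcal W_j(s)$, so $x_j=1$ with probability $\pi_j(s)$. Consequently $x_j'=1$ with probability $\pi_j(s')$. These are exactly the successive conditional probabilities of the required Gibbs law. ∎

### B. Proof of Proposition 1

We allow a nested pattern, with $\alpha_j=0$ outside the current window. Problem (1) is the case $W_i=\underline n$.

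Let $\alpha_i$ be the $i$th fractional row. Suppose that $p,q\in W_i$, $\alpha_{ip}>0$, and $\alpha_{iq}<1$. Just after row $i$, equation (3) gives $y_p\le\lambda\le y_q$. Each later window contains both columns or neither. A later row thus applies the same nondecreasing function to both loads, so $y_p\le y_q$ also holds at the end.

Let $\varphi:\mathbb R\to\mathbb R$ be convex, with right derivative $\varphi'$. By the preceding paragraph, there is a number $\tau_i$ such that, for $j\in W_i$, we have $\varphi'(y_j)\le\tau_i$ when $\alpha_{ij}>0$ and $\varphi'(y_j)\ge\tau_i$ when $\alpha_{ij}<1$. Every feasible fractional row $a_i$ then satisfies

$$
\sum_j\varphi'(y_j)(a_{ij}-\alpha_{ij})=\sum_{j\in W_i}(\varphi'(y_j)-\tau_i)(a_{ij}-\alpha_{ij})\ge0 .
$$

Sum over $i$. For the resulting load $x$, convexity gives $\sum_j\varphi(x_j)\ge\sum_j\varphi(y_j)$. Hence $y\prec x$ by (2). ∎

### C. Proof of Theorem 1

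Let $\mu$ minimize the sum of squares among the integer vectors with $S_k(\mu)\ge H_k$ for all $k$ and $S_n(\mu)=H_n$. Sorting does not decrease partial sums, so we may take $\mu=\mu^\downarrow$. For now, define tight indices and blocks using $\mu$.

Suppose that a block $(p,q]$ has $\mu_{p+1}\ge\mu_q+2$. Moving one unit from $p+1$ to $q$ lowers only partial sums with positive slack, and it reduces the sum of squares. This is impossible, so $\mu$ is level on each block.

Let $v\sim\mu$ satisfy $S_k(v)\ge H_k$ for all $k$. At a tight index,

$$
H_k\le S_k(v)\le S_k(\mu)=H_k .
$$

So the first $k$ entries of $v$ are its $k$ largest, and $v$ rearranges $\mu$ within the blocks.

We claim that $v$ is attainable. Put $x=v-b$ and $t_j=r^*_{n+1-j}$, so that $H_k=S_k(b)+S_k(t)$. Fix an integer $s$ and a block $(p,q]$, on which $v$ takes values in $\{\beta,\beta+1\}$. Since $b$ is nonincreasing, the indices of the block with $b_j\ge\beta+1-s$ form a prefix $(p,k]$. We have $x_j\le s$ on this prefix and $x_j\ge s$ on the rest of the block. Since $S_p(x)=S_p(t)$ and $S_k(x)\ge S_k(t)$,

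$$
\sum_{j\in(p,q]}(s-x_j)_+=\sum_{j\in(p,k]}(s-x_j)\le\sum_{j\in(p,k]}(s-t_j)\le\sum_{j\in(p,q]}(s-t_j)_+ .
$$

Summing over the blocks gives $x\prec r^*$ by (2). The Gale–Ryser theorem proves the claim.

In particular, $\mu$ is attainable, and it minimizes the sum of squares among attainable loads. By Fact 1 and the strict Schur-convexity of the sum of squares, $\mu=\nu$. Thus every $v$ as above is optimal. Conversely, every optimal load rearranges $\nu$ and satisfies the bounds $H_k$. ∎

### D. Proof of Proposition 2

The new bounds are $H'_k=H_k+(k-c)_+$. By Fact 1, $\tilde\nu=\nu+\mathbf 1_{(c,n]}$ belongs to $\mathcal O'$.

We have $p_0\le c<p_1$. The entries of $\tilde\nu$ are at least $\theta+1$ on $(0,p_0]$, lie in $\{\theta,\theta+1\}$ on $(p_0,p_1]$, and are at most $\theta$ on $(p_1,n]$. Also, $S_k(\tilde\nu)=H_k'$ for $k=p_0,p_1$. These two indices are therefore tight in the new instance.

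By Theorem 1, $v\in\mathcal O'$ if and only if $v$ rearranges $\tilde\nu$ within each of these three intervals and satisfies the bounds $H'_k$. On the outer intervals, this means membership in $\mathcal O^-$ and $\mathcal O^++\mathbf 1$. On the middle interval, it means that the entries lie in $\{\theta,\theta+1\}$, have the correct total, and satisfy

$$
\text{(i)}\ \ S_k(v)\ge H_k,\qquad\text{(ii)}\ \ S_k(v)\ge H_k+k-c,\qquad\text{for } p_0\le k\le p_1 .
$$

The right side of (5) imposes the same conditions, except that it requires (i) only for $k\le p$ and (ii) only for $k\ge p$. We show that the omitted inequalities follow. Recall that $S_p(\nu)=H_p$.

For $k>p$, use $v_j\ge\theta\ge\nu_j$ on $J$ and (i) at $p$ to obtain

$$
S_k(v)\ge S_p(v)+S_k(\nu)-S_p(\nu)\ge S_k(\nu)\ge H_k .
$$

For $k<p$, use $v_j\le\theta+1\le\nu_j+1$ on $I$ and (ii) at $p$ to obtain

$$
S_k(v)\ge S_p(v)-S_p(\nu)+S_k(\nu)-(p-k)\ge H_k+k-c .
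$$

This completes the proof. ∎

### E. Proof of Theorem 2

We again allow a nested pattern. The groups and the vector $y$ are nonrandom. A group created at row $i$ lies in $W_i$, so it lies inside or outside each later window. We prove the following statements by induction on the number of rows.

- (a) The vector $y$ is constant on each group $G$, and $v_G$ is level with total $y(G)$.
- (b) $\mathbb Ev=y$.
- (c) The vectors $v_G$ are independent and have stable generating polynomials.

They hold initially. At the next row, $\alpha$ is constant on each group. A group on which $\alpha$ is $0$ or $1$ is shifted deterministically, which preserves all three statements. Let $C$ be the union of the other groups. On $C$, the new value of $y$ is $\lambda$.

For an old group $G\subseteq C$, the number $y(G)$ is an integer. Its new total $y(G)+s_G$ is therefore $\lfloor\lambda|G|\rfloor$ or $\lceil\lambda|G|\rceil$. Its new load is level, so every entry lies in $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$. The quotas inside $C$ sum to $\alpha(C)$. This proves (a).

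The quotas are independent of the old load. Given $s_G$, Lemma 1 shows that every new entry in $G$ has mean $(y(G)+s_G)/|G|$. Averaging over $s_G$ gives $\lambda$, which proves (b).

Only quotas inside $C$ are random, so the new groups are independent. Put $k_G=\lfloor\alpha(G)\rfloor$, and let $F$ be the generating polynomial of $(s_G-k_G)_{G\subseteq C}$. It is stable by Fact 2. Writing $f_{G,s}$ for the polynomials of Lemma 1, the new load on $C$ has generating polynomial

$$
\Big(\prod_{G\subseteq C}f_{G,k_G}\Big)\,F\Big(\big(f_{G,k_G+1}/f_{G,k_G}\big)_{G\subseteq C}\Big).
$$

By Lemma 1, it does not vanish on $\mathbb H^C$. This proves (c).

Statement (a) gives $v_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$, and (c) gives the strong Rayleigh property. For integer $s$, the function $\Phi_s$ is affine on the box $\prod_j[\lfloor y_j\rfloor,\lceil y_j\rceil]$. Hence $\mathbb E\Phi_s(v)=\Phi_s(y)$ by (b). Proposition 1 gives $\Phi_s(u)\ge\Phi_s(y)$ for every attainable $u$, including every outcome of $v$. Thus $\Phi_s(v)=\Phi_s(y)$ always, and (2) shows that $v\prec u$ for every attainable $u$.

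Finally, $\lambda$ can be found in time $O(n)$ [25], and each other step also takes time $O(n)$. ∎

### F. Proof of Theorem 3

Initially $\mathcal O=\{b\}$. Suppose that $v$ has the Gibbs law on $\mathcal O$. By (4), its four parts are independent and have Gibbs laws.

Given $(e,d)$, Lemma 2 shows that $v'$ has the Gibbs law on the corresponding term of (5). The weight of that term is $w(\mathcal L_e)w(\mathcal R_d)$ times a constant independent of $(e,d)$. By the choice in step 2, $v'$ has the Gibbs law on $\mathcal O'$.

Lemma 2 also gives $x^L-v_I\in\{0,1\}^I$ and $v_J-x^R\in\{0,1\}^J$. So $v'-v$ is a $(0,1)$-vector, and its sum is $e-d+n-p=\rho$.

The tables take $O(n^2)$ operations per row, which dominates the other steps. For $w=\mathbf 1$, their entries count binary words of length at most $n$. ∎

### G. Proof of Theorem 4

*Part 1.* Let $X$ be a random level vector on $g$ coordinates with a nonrandom total. Let $U$ be the uniform law on the level vectors with that total. Call $X$ *good* if every event $E$ that prescribes $q$ coordinates and has positive probability satisfies

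$$
\mathbb P(E)\ge(g!)^{-2}g^{-q}\,U(E). \tag{7}
$$

*Fills and shaves preserve goodness.* By symmetry, it suffices to treat a fill. Suppose that there are $l$ low and $h=g-l$ high entries before it, and use primes for the laws after it. Let $E$ prescribe $z$ low and $o$ high entries, so $q=z+o$, and assume that $\mathbb P'(E)>0$. Then $z\le l-1$ and $o\le h+1$.

If $o=0$, the fill multiplies both $\mathbb P(E)$ and $U(E)$ by $(l-z)/l$, so (7) persists.

If $o>0$, we can drop one prescribed high coordinate $j$ to obtain an event $E_0$ with $\mathbb P(E_0)>0$. From any vector in $E_0$, some fill leads into $E$: fill $j$ if it is low, and otherwise fill a low entry that $E$ does not prescribe. Hence $\mathbb P'(E)\ge\mathbb P(E_0)/l$. In terms of falling factorials,

$$
U(E_0)=\frac{(h)_{o-1}(l)_z}{(g)_{q-1}},\qquad U'(E)=\frac{(h+1)_o(l-1)_z}{(g)_q}.
$$

Since $g-q+1\ge l-z$, we obtain

$$
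\frac{U(E_0)}{l\,U'(E)}=\frac{g-q+1}{(h+1)(l-z)}\ge\frac1g .
$$

The event $E_0$ prescribes only $q-1$ coordinates, so (7) for $E_0$ before the fill gives (7) for $E$ after it.

*A hypergeometric bound.* Draw a uniform subset of a fixed size from classes of sizes $\tau_t\le g_t$. Then every possible vector of class counts has probability at least $1/M$, where

$$
M=\Big(\sum_tg_t\Big)!\Big/\prod_tg_t! .
$$

To see this, fix the subset and assign the class labels uniformly instead. There are $(\sum_t\tau_t)!/\prod_t\tau_t!\le M$ equally likely assignments.

*Induction on the rows.* We maintain a nonrandom partition of the columns into groups whose loads are independent, level, of nonrandom total, and good. Initially, the groups are singletons.

For a row with $r_i\ge1$, let $\theta$ be the $r_i$th smallest load, which is nonrandom. Groups in which $\theta$ does not occur are shifted deterministically. Merge the remaining groups $G_t$, of sizes $g_t$, into one group of size $g$. Its new entries lie in $\{\theta,\theta+1\}$, its total is nonrandom, and it is independent of the other groups.

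The number of tied columns in each $G_t$ is nonrandom. So the vector $\sigma$ that counts the selected tied columns in each $G_t$ is hypergeometric and independent of the old load. Given $\sigma$, the groups $G_t$ undergo independent valley-filling steps. They remain good by Lemma 1 and the argument above.

Let $E=\prod_tE_t$ prescribe $q$ coordinates of the merged group, with $\mathbb P(E)>0$. Choose a possible value of $\sigma$ with $\mathbb P(E\mid\sigma)>0$. Let $T$ be the event that the sets $G_t$ have the corresponding totals, and let $U_t$ be the uniform laws for these totals. Then

$$
\prod_tU_t(E_t)=U(E\mid T)\ge U(E)\,U(T\mid E)\ge U(E)/M .
$$

The last step holds because $U(T\mid E)$ is a positive hypergeometric probability on the unprescribed coordinates. Also $\mathbb P(\sigma)\ge1/M$. Therefore

$$
\mathbb P(E)\ge M^{-2}\prod_t(g_t!)^{-2}\;g^{-q}\,U(E)=(g!)^{-2}g^{-q}\,U(E),
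$$

and the merged group is good.

Finally, every optimal load has positive probability by Fact 1. On a group of size $g\ge2$, its restriction has probability at least $(g!)^{-2}g^{-g}2^{-g}$. This is at least $g^{-3g}$, since $2^g(g!)^2\le g^{2g}$ for $g\ge2$. Singletons contribute the factor one. Multiplying over the groups gives at least $n^{-3n}$.

*Part 2.* Let $b_j=k-1$ for $j\le l$. For $i\in\underline k$, let $b_{l+i}=k-i$ and $r_i=k-i+1$.

Before row $i$, the last $k-i$ columns have loads below $k-1$. Exactly $l+1$ columns have load $k-1$, and column $l+i$ is among them for the first time. The row raises the last $k-i$ columns and one of these $l+1$. Hence the first $l$ columns all stay at $k-1$ with probability $(l+1)^{-k}$, and this event determines the output. Column $n$ ends at $k-1$ with probability $l/(l+1)$, and at $k$ otherwise.

In the reversed order, the rows of sums $1,\dots,k-1$ make the load constant. The last row then raises a uniform $k$-subset. The output is uniform on $\mathcal O$, and its mean is $(k-l/n)\mathbf 1$. This mean is constant, so it equals $y$. ∎

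### H. Proof of Proposition 3

Consider a memoryless rule. Treating the current load as a base vector followed by one row shows that either problem forces equal selection probabilities on tied columns. For $b=(1,0,0)$ and $r=(1,2)$, column 1 then ends at load 2 with probability $1/2$. Both problems require $1/3$.

For a priority rule, take $b=(2,2,1,0)$. Let $P_{12}$ be the probability that columns 1 and 2 occupy the first two places of the order, and define $P_{34}$ similarly.

- For $r=(2,1,2)$, there are six optimal loads. The first two columns of the order end at load 3.
- For $r=(1,1,3)$, there are five optimal loads. At least one of columns 1 and 2 ends at load 3, and both do with probability $P_{12}$.

Problem 2 would require both $P_{12}=1/6$ and $P_{12}=1/5$.

In both instances $y=\frac52\mathbf 1$. Problem 1 thus requires $P_{34}=P_{12}$ from the first and $P_{12}=0$ from the second. Since $P_{34}=0$, column 3 precedes columns 1 and 2 exactly when it is first overall, up to an event of probability zero. But $r=(2,2)$ gives $y=(\frac73,\frac73,\frac73,2)$ and forces the former probability to be $1/3$. The sequence $r=(2,1,1)$ gives $y=\frac94\mathbf 1$ and forces the latter to be $1/4$. ∎

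### I. Proof of Theorem 5

Appendices B and E cover nested patterns. Conversely, suppose that $i<k$, $p\in W_i\cap W_k$, and $q\in W_i\setminus W_k$. Put $b_p=b_q=0$, and let all other base loads be 2. Take $r_i=1$ and $r_k\in\{0,1\}$, with all other row sums zero.

A least relaxed load minimizes the sum of squares. Its entries at $(p,q)$ are therefore $(\frac12,\frac12)$ if $r_k=0$, and $(1,1)$ if $r_k=1$. Only row $i$ can change column $q$, and it is fixed before $r_k$ is known. No online rule can match both means. ∎
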